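\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\begin{center}
{\large\bf The Exact Truncation Order of the Sinc Kernel Ridge Regression Estimator under a General Sampling Law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- Truncated kernel ridge regression (TKRR) keeps only the first $N$ columns of the $n\times n$ Gram matrix, with no pre-processing. We determine how many columns it needs for the Sinc kernel of large bandwidth $c$ on $[-1,1]$, which has $N_0=2c/\pi$ degrees of freedom. The known unconditional guarantees ask for at least of the order of $c\log c$ columns. We first prove that $2N_0$ columns give an exponentially small approximation error, wherever the sampling points lie. Then, we show that each sampling law $\rho$ with a bounded density has a sharp threshold $\alpha(\rho)N_0$, at which the error falls from almost $1$ to almost $0$. The constant $\alpha(\rho)$ is given by an explicit formula, and it equals $1$ only for the uniform law. For that law we find the second term, which is the random counterpart of the Landau--Widom correction. It has order $\sqrt c$, and its limit law is the maximum of an explicit Gaussian process. In terms of the empirical risk, the optimal truncation order is $N_0+\sqrt{(2v+o(1))N_0\log n}$ when $\log c\ll\log n\ll c$, where $v$ is the largest variance of that process. All these results come from a two-sided criterion which holds for deterministic points.

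\section{Introduction}

Let $I=[-1,1]$ and consider the nonparametric regression model
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$
The covariates $X_i\in I$ are i.i.d. with an unknown law $\rho$. The noises are i.i.d., centered, independent of the covariates, and have variance $\sigma^2$. Given a kernel $\mathbb K$, Ben Saber and Karoui \cite{BK} estimate $f^*$ by
\begin{equation}\label{est}
\widehat f_{N,\lambda}=\frac1n\sum_{j=1}^N\widehat\omega_j\,\mathbb K(X_j,\cdot),\qquad
\widehat{\pmb\omega}=(A_N^*A_N+\lambda I_N)^{-1}A_N^*\pmb Y,
\end{equation}
where $A_N=\frac1n[\mathbb K(X_i,X_j)]_{i\le n,\,j\le N}$. This TKRR estimator costs $O(nN^2)$ operations, so the main question is how small $N$ can be. We study it for the leading example of \cite{BK},
$$\mathbb K_c(x,y)=\frac{\sin c(x-y)}{\pi(x-y)},\qquad N_0=\frac{2c}{\pi}.$$
By the theorem of Landau and Widom \cite{LW}, the associated integral operator on $I$ has $N_0+\pi^{-2}\log(\frac{1-\epsilon}{\epsilon})\log c+o(\log c)$ eigenvalues above a fixed level $\epsilon\in(0,1)$. Two rules are proposed in \cite{BK}, both independent of $\rho$. The first one is $N\ge ec/2$. The refined one is
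\begin{equation}\label{rule}
N\approx N_0+\Big(1+\frac1{\pi^2}\log\frac1{\epsilon_n}\Big)\log N_0,\qquad \epsilon_n\approx\frac{\sigma^2N}{n}.
\end{equation}
They are derived from an assumed bound on the coefficients of a projection of $f^*$. Whether the first $N$ columns really approximate as well as $N$ eigenfunctions is not decided there.

Three lines of earlier work bear on this question. The first one is Nystr\"om regression with unselected columns. The results of Bach \cite{Bach} and of Rudi, Camoriano and Rosasco \cite{RCR} require $N$ to exceed the maximal degrees of freedom by a logarithmic factor. For $\mathbb K_c$, this is at least of the order of $c\log c$. Moreover, the method can be sensitive to inhomogeneous designs \cite{YPW}, which is the reason for computing leverage scores \cite{AM}. The second one is the recovery of band-limited functions from random samples. Bass and Gr\"ochenig \cite{BG} use $O(c\log c)$ uniform points, while \cite{Avron} and \cite{BBC} use specially designed sampling laws. The third one gives sharp recovery results for special deterministic points, either optimally placed \cite{Melkman} or equispaced \cite{Landau,HZ}. Recovery from $N$ samples differs from our problem, since \eqref{est} fits its $N$ coefficients to all the data. To our knowledge, none of these works identifies the truncation order of TKRR, even to first order.

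Our first main result is free of any assumption on the design: {\it any $2N_0$ distinct points give an exponentially small approximation error}. Since $4/\pi<e/2$, this justifies the first truncation rule of \cite{BK}. It also yields the minimax rate $n^{-2s/(2s+1)}$ on H\"older classes with $N\asymp n^{1/(2s+1)}$, for every design. Our second main result is that the optimal truncation order under the law $\rho$ is
$$N^*=(\alpha(\rho)+o(1))\,N_0,\qquad 1\le\alpha(\rho)<2,$$
with $\alpha(\rho)$ given by \eqref{alpha} below, and that $\alpha(\rho)=1$ only for the uniform law. Our third main result is that, for the uniform law and $\log c\ll\log n\ll c$,
$$N^*=N_0+\sqrt{(2v+o(1))\,N_0\log n},$$
with $v$ given by \eqref{Xi}. This formula replaces \eqref{rule}. We also obtain the limit law of the number of columns needed by a given sample.

The proofs use the inner product of $L^2(\R\setminus I)$, in which the dual approximation problem factors through a second set of $N$ points. Eliminating these points leads to the Green function of the complement of a circular arc. Several ingredients are classical. Moving zeros by rational factors goes back to de Branges \cite{dB}, and zero counting for band-limited functions is used in \cite{Melkman}. The auxiliary polynomial is a standard device for Nikishin systems \cite{NS}. The choice of the interval in Lemma 3 follows the Mhaskar--Saff method \cite{ST}. Potential theory was applied to Gaussian kernel interpolation in \cite{PD}.

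Section 2 introduces the Green functions. Section 3 contains the deterministic upper and lower bounds. In section 4, we apply them to random samples and to the empirical risk. Section 5 gives three examples.

\section{Preliminaries on band-limited functions and related Green functions}

Throughout, $c$ is large, and $C,\kappa>0$ denote constants that depend neither on $c$, nor on $N$, nor on the positions of the points. We write $\|\cdot\|$, $\|\cdot\|_I$ and $\|\cdot\|_\infty$ for the norms of $L^2(\R)$, $L^2(I)$ and $L^\infty(I)$, and $\langle f\rangle_Q$ for the mean of $f$ over an interval $Q$. Let $E=\R\setminus(-1,1)$.

The RKHS $\HH$ of $\mathbb K_c$ consists of the real entire functions of exponential type at most $c$ with $\|f\|<\infty$. The product of $f\in\HH$ by a real rational function bounded at infinity belongs to $\HH$ whenever it is entire. Since the largest eigenvalue of the Sinc operator is less than $1$, the quantity $(\int_Ef^2)^{1/2}$ is an equivalent norm on $\HH$.

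For distinct points $x_1,\dots,x_N\in(-1,1)$, called centres, let $\HH_N$ be the span of the $\mathbb K_c(x_j,\cdot)$. The truncation errors are
$$e_N=\sup_{f\in\HH,\,\|f\|\le1}\ \min_{g\in\HH_N}\|f-g\|_I,\qquad
\bar e_N=\sup_{f\in\HH,\,\|f\|\le1}\ \min_{g\in\HH_N}\|f-g\|_\infty .$$
They do not increase when centres are added. Also, $e_N\le\min(1,\sqrt2\,\bar e_N)$ and $\bar e_N^2\le c/\pi$.

\begin{lemma}
Fix $K>0$. Let $f$ be entire, with $\max_{|z|\le10}|f|\le e^{Kc}\|f\|_\infty$. Then $f$ is within $e^{-c}\|f\|_\infty$ on $I$ of a polynomial of degree $\lceil(K+1)c\rceil$, and $\|(1-|x|)f\|_I\ge\kappa c^{-3}\|f\|_\infty$.
\end{lemma}

\noindent{\bf Proof:} By Cauchy's estimates, the Taylor polynomial of that degree approximates both $f$ and $f'$ with the stated accuracy. Markov's inequality gives $\|f'\|_\infty\le Cc^2\|f\|_\infty$. Hence $|f|\ge\|f\|_\infty/2$ on a subinterval of $I$ of length $\kappa c^{-2}$. \qed\\

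Let $\mathcal J$ be the compact family of intervals $J=[a,b]$ with $I\subset J\subset[-6,6]$. For such a $J$, put $r=(b-a)/2$ and
$$z=\frac{a+b}2+\frac r2\Big(\xi+\frac1\xi\Big)=\frac{a+b}2+r\cos\theta,\qquad \xi=e^{i\theta}.$$
This maps the upper half-plane conformally onto $\Omega_J=(\C\setminus\R)\cup(a,b)$. We denote the inverse by $z\mapsto\xi_z$. For $x\in J$, we have $\xi_x=e^{i\theta_x}$ with $0\le\theta_x\le\pi$, and we set $\theta_\pm=\theta_{\pm1}$. The Green function of $\Omega_J$ is
$$g_J(z,y)=\log\frac{|\xi_z-\bar\xi_y|}{|\xi_z-\xi_y|}.$$
Let $S(\xi)=\frac r2\im(\xi-1/\xi)$ and $S_J(z)=S(\xi_z)=\re\sqrt{(z-a)(b-z)}$. Then $|\im z|\le S_J(z)\le|\im z|+r$. Both $g_J$ and $S_J$ are extended by zero outside $\Omega_J$.

The lower half-plane is a second copy of $\Omega_J$. We remove $I$ from this second copy only, that is, we set
$$\Gamma=\{\bar\xi_y:\ y\in I\},\qquad \mathcal D=(\C\cup\{\infty\})\setminus\Gamma .$$
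Let $G_J$ be the Green function of $\mathcal D$, extended by zero on $\Gamma$. Let $M_J$ be the function that vanishes on $\Gamma$ and is such that $M_J-S$ is bounded and harmonic in $\mathcal D$. For $x,y\in J$, we abbreviate $G_J(\xi_x,\xi_y)$ and $M_J(\xi_x)$ to $G_J(x,y)$ and $M_J(x)$, and likewise for other functions of $\xi$.

These two functions are elementary. Indeed,
$$\zeta^2=\frac{\sin\frac{\theta+\theta_+}2}{\sin\frac{\theta+\theta_-}2}$$
is a M\"obius function of $\xi$ that sends $\Gamma$ onto $[-\infty,0]$. So $\zeta$ maps $\mathcal D$ onto the right half-plane, and for $x,y\in J$,
\begin{equation}\label{GM}
G_J(x,y)=\log\Big|\frac{\zeta(x)+\zeta(y)}{\zeta(x)-\zeta(y)}\Big|,\qquad
M_J(x)=2r\,\zeta(x)\sin\frac{\theta_x+\theta_-}2\,\cos\frac{2\theta_x-\theta_+-\theta_-}4 .
\end{equation}
For the second formula, note that its right-hand side extends to a single-valued function on $\mathcal D$, which is imaginary on $\Gamma$ and equals $r\sin\theta+O(1)$ at $\xi=0,\infty$.

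We record some consequences of \eqref{GM}. The function $M_J$ is positive on $J$, except at an endpoint shared with $I$, where it vanishes like the power $1/4$ of the distance. The function $y\mapsto G_J(x,y)$ decreases as $y$ moves away from $x$. Finally, $G_J(x,y)+\log|x-y|$ is jointly continuous in $(J,x,y)$ for $a<x<b$ and $y\in I$, and so is its derivative in $y$ for $|y|<1$.

Let $S_0(\xi)=\pm|\im z|$ for $\pm\im\xi\ge0$. Then $S_0-S$ is bounded and harmonic off the unit circle. On the circle, $S_0$ vanishes and has Riesz mass $dy/\pi$ at $\xi_y$ and $-dy/\pi$ at $\bar\xi_y$. Thus $M_J-S_0$ is the Green potential of this signed measure, and
\begin{equation}\label{Mint}
M_J(x)=\frac1\pi\int_IG_J(x,y)\,dy+\Theta_J(x),\qquad
\Theta_J(x)=\frac1\pi\int_{J\setminus I}\big[G_J(\xi_x,\xi_y)-G_J(\xi_x,\bar\xi_y)\big]dy .
\end{equation}
The function $\eta\mapsto G_J(\xi_x,\eta)-G_J(\xi_x,\bar\eta)$ is superharmonic in the upper half-plane and vanishes on its boundary. Hence $\Theta_J>0$ on $(a,b)$ when $J\ne I$.

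Our criterion is the sign of
$$U_J=\int G_J(\cdot,\xi_y)\,d\mu(y)-cM_J,\qquad \mu=\sum_{j=1}^N\delta_{x_j}.$$
It will be reached through an auxiliary positive measure $\nu$ on $(-1,1)$, with the same mass as $\mu$. Write $L_\mu(z)=\int\log|z-y|\,d\mu(y)$ and $\tau=(\mu+\nu)/2$, and define
\begin{equation}\label{pot}
H_J=cS_J-\int g_J(\cdot,y)\,d\tau(y),\quad V=H_J-L_\tau,\quad u_1=V+L_\mu,\quad u_2=V+L_\nu .
\end{equation}
Note that $V$ is harmonic in $\Omega_J$. Let $m_i=\max_Iu_i$. From $z-y=\frac r{2\xi}(\xi-\xi_y)(\xi-\bar\xi_y)$, we get $u_1(z)=u(\xi_z)$ and $u_2(z)=-u(\bar\xi_z)$, where
\begin{equation}\label{u}
u(\xi)=cS(\xi)+\int\log|\xi-\xi_y|\,d\mu(y)-\int\log|\xi-\bar\xi_y|\,d\nu(y).
\end{equation}
If $N\le2c$, then $m_2\ge\langle u_2\rangle_I\ge-Cc$, and $u_2\le Cc$ on $|z|=10$.

\begin{lemma}
(i) For every $\nu$, we have $u_1+m_2\ge-U_J$ on $(a,b)$.

(ii) If $U_J\ge0$ on $J$, there is an atomless $\nu$ such that $u+U_J$ is constant. This remains true when $\mu$ is a positive measure with a bounded density on $I$. Moreover, $\mu(I)\ge N_0$, with equality only if $d\mu=\frac c\pi\,dy$ on $I$.
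\end{lemma}

\noindent{\bf Proof:} (i) The function $u+U_J$ extends harmonically to $\mathcal D$, and its lower limit at each point of $\Gamma$ is at least $-m_2$. The minimum principle applies.

(ii) Let $W=U_J+cS_0$. Outside $\Gamma$ and the closed upper unit semicircle, $W$ is superharmonic and bounded below. Its lower limits on these two arcs are nonnegative, so $W\ge0$. In the open lower half-plane, $U_J=W+c|S_0|$ is therefore nonnegative, zero on $\Gamma$ and harmonic elsewhere. Hence it is subharmonic there. Consequently,
$$U_J+cS+\int\log|\xi-\xi_y|\,d\mu(y)$$
is subharmonic in $\C\setminus\{\pm1\}$, harmonic off $\Gamma$, locally bounded in $\C$, and equal to $\mu(I)\log|\xi|+O(1)$ at infinity. Up to a constant, it is the logarithmic potential of an atomless positive measure of mass $\mu(I)$ on $\Gamma$. This defines $\nu$.

Near the interior points of $\Gamma$, the nonnegative function $W$ is also subharmonic, with Riesz measure $\nu-\frac c\pi dy$. So $\mu(I)=\nu(I)\ge N_0$. In the case of equality, $W$ is harmonic near the midpoint of $\Gamma$ and has a minimum there. It then vanishes on both sides of the unit circle, and its Riesz measure $\frac c\pi dy-\mu$ on the upper semicircle is zero. \qed

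\section{Distribution free bounds for the truncation error}

In this section the centres are deterministic and, unless stated otherwise, $1\le N\le2c$. Let $p(z)=\prod_j(z-x_j)$. Let $q$ be a monic polynomial of degree $N$ with all its zeros in $(-1,1)$, and let $\nu$ be the counting measure of these zeros. Since $pq>0$ on $E$, we may equip
$$\mathcal K=\{k\mbox{ entire}:\ pk\in\HH\}=\{k\mbox{ entire}:\ qk\in\HH\}$$
with the inner product $\langle k,l\rangle_*=\int_Epq\,kl$. To estimate point evaluations in $\mathcal K$, we use the following case of the Ohsawa--Takegoshi theorem.\\

\noindent{\bf Extension from a point} \cite{Ohsawa}: {\it If $\varphi$ is subharmonic on $\C$ and finite at $y$, there is an entire function $k$ with $k(y)=e^{\varphi(y)}$ and $\int_\C|k|^2e^{-2\varphi}(1+|z-y|^2)^{-2}\,dA\le C$, where $C$ is absolute and $dA$ is the area measure.}

\begin{lemma}
(i) For every $J\in\mathcal J$ and $k\in\mathcal K$, we have $|k|\le Cc\,e^{V}\|k\|_*$ on $\C$.

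(ii) There is $J\in\mathcal J$ such that, for each $y\in I$, some $k\in\mathcal K$ satisfies $\|k\|_*=1$ and $|k(y)|\ge\kappa c^{-1}e^{V(y)}$.
\end{lemma}

\noindent{\bf Proof:} (i) The function $F=pqk^2$ is integrable on $\R$ and has type at most $2c$. Thus $F(z)e^{-2c\sqrt{1-z^2}}$ tends to zero at infinity in $\Omega_I$, and Cauchy's formula in $\Omega_I$ gives
$$|F(z)|\le\frac{e^{2cS_I(z)}}{\pi|\im z|}\,\|k\|_*^2 .$$
Within distance $c^{-2}$ of $E$, we have $cS_I\le C$. Averaging $\log|F|$ over circles of radius $c^{-2}$, we obtain $\sup_E|F|\le Cc^2\|k\|_*^2$. The function $\log|k|-V$ is subharmonic and bounded above in $\Omega_J$, and it equals $\frac12\log|F|$ on the boundary. The maximum principle proves (i).

(ii) Let $\tilde H,\tilde V$ be defined as in \eqref{pot}, with $\tilde\tau=\tau+2\delta_0$ in place of $\tau$. Put $s(z)=\sqrt{(z-a)(b-z)}$ and
$$T(z)=c\Big(z-\frac{a+b}2\Big)-\int\frac{s(y)}{z-y}\,d\tilde\tau(y).$$
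This function increases on each half-line of $E$. Differentiation gives
\begin{equation}\label{der}
2\,\partial_z\tilde H=-\frac{T}{s},\qquad
\partial_b\tilde H(x)=\frac{T(b)}{b-a}\sqrt{\frac{x-a}{b-x}}\quad(a<x<b).
\end{equation}
Fix $x\in(-1,1)$ which is not an atom of $\tilde\tau$. As $\tilde H(x)\to\infty$ when $b-a\to\infty$, we can choose $a\le-1$ and $b\ge1$ that minimize $\tilde H(x)$. Then $T(b)\ge0$, with equality if $b>1$. By symmetry, $T(a)\le0$, with equality if $a<-1$. If $b>1$, the equation $T(b)=0$ gives
$$\frac{c(b-a)}2=\int\sqrt{\frac{y-a}{b-y}}\,d\tilde\tau(y)\le(N+2)\sqrt{\frac{b-a}{b-1}},$$
so that $b\le1+2(N+2)/c\le6$. Likewise $a\ge-6$, and $J\in\mathcal J$.

By \eqref{der}, the upward derivative of $\tilde H$ at a point $t>b$ is $T(t)/|s(t)|\ge0$. Also, if $b>1$, then $\tilde H$ increases to $0$ on $[1,b]$. The symmetric statements hold on the left. Thus the continuous function $\tilde V$ is subharmonic on $\C$, and $\tilde H\le0$ on $E$. By the maximum principle, $\tilde H\le cS_I$.

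We apply the extension theorem to $\tilde V$ at $y$, and put $F=pqk^2$. Since $|k|^2e^{-2\tilde V}=|F||z|^4e^{-2\tilde H}$, we get
$$\int_{|z|\ge1/2}|F|\,e^{-2cS_I}\,dA\le C.$$
The mean value inequality on unit discs shows that $k$ has type at most $c$. On discs of radius $c^{-2}$ centred on $E$, it gives $\int_E|F|\le Cc^2$. Replacing $k(z)$ by $\frac12(k(z)+\overline{k(\bar z)})$, we have $k\in\mathcal K$, $\|k\|_*\le Cc$ and $k(y)=e^{\tilde V(y)}$. Finally, $\tilde V(y)=V(y)-2(g_J(y,0)+\log|y|)\ge V(y)-C$. \qed\\

The next theorem shows that the positivity of $U_J$, for one interval $J$, makes the truncation error small.

\begin{theorem}
Fix $J\in\mathcal J$. If $0<\delta\le1$ and
\begin{equation}\label{crit}
\sum_{j=1}^NG_J(x,x_j)\ge(1+\delta)\,c\,M_J(x)\qquad\mbox{for all }x\in J,
\end{equation}
then $\bar e_N\le c^C\exp(-\kappa c\,\delta^{4/3})$, where $C$ and $\kappa$ depend only on $J$.
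\end{theorem}

\noindent{\bf Proof:} We may assume $\delta\ge1/c$, since the bound is trivial otherwise. Take $\nu$ from Lemma 2(ii). For some constant $\ell$, we have on $I$
$$u_1=\ell-U_J,\qquad u_2=-\ell,\qquad H_J=-\tfrac12U_J\le-\tfrac12\delta cM_J .$$

We first enlarge $J$. Let $\beta=\kappa_1\delta^{4/3}$ with $\kappa_1$ small. Form $J'\in\mathcal J$ by moving outwards, by $\beta$, each endpoint of $J$ that equals $\pm1$. In the upper half-plane, $H_J-c\im z$ is the Poisson integral of $H_J\mathbf 1_J$. So the Riesz measure of $H_J$ is $\tau+\psi(t)\,dt$, where
$$\psi(t)=\frac c\pi+\frac1{\pi^2}\int_J\frac{H_J(y)}{(t-y)^2}\,dy,\qquad t\in\R\setminus J .$$
Suppose that $b=1$. Then $M_J(y)\ge\kappa(1-y)^{1/4}$ on $[0,1]$, while $H_J\le Cc$ on $[a,0]$. Hence
$$\psi(1+t)\le Cc-\kappa\delta c\,t^{-3/4}\le-c,\qquad 0<t\le\beta .$$
The case $a=-1$ is symmetric. Comparing Riesz measures in $\Omega_{J'}$ gives
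$$H_{J'}-H_J=\int_{J'\setminus J}g_{J'}(\cdot,t)\,\psi(t)\,dt .$$
This function is added to both $u_1$ and $u_2$ when $J$ is replaced by $J'$. It is nonpositive, and it is at most $-\kappa c\beta$ at the points of $I$ within distance $\beta$ of an endpoint shared by $I$ and $J$. At all other points of $I$, we have $U_J\ge\kappa\delta c\beta^{1/4}$. Therefore, for the interval $J'$, which we use from now on,
\begin{equation}\label{mm}
m_1+m_2\le-\kappa c\,\delta^{4/3}.
\end{equation}

Next, we discretize $\nu$. Let $q$ vanish at the points where the distribution function of $\nu$ equals $\frac12,\frac32,\dots,N-\frac12$. Replacing $\nu$ by the counting measure of these zeros changes the integral of a function by at most its total variation. We have $\im\xi_y\ge\kappa/c$ for $y\in I$. Hence, by \eqref{u}, $u_1$ changes by $O(\log c)$ on $I$.

To treat $u_2$, let $\mathcal E_t$ be the ellipse $\{\cos(\vartheta+it):\vartheta\in\R\}$. The original $u_2$ is subharmonic and at most $Cc\log c$ inside $\mathcal E_{\kappa/c}$. Since $m_2\ge-Cc$, the two constants theorem gives $u_2\le m_2+C$ on $\mathcal E_{c^{-3}}$. On this last ellipse $|\xi_z-\xi_y|\ge\kappa c^{-6}$ for $y\in I$, so $u_2$ changes there by $O(\log c)$. By the maximum principle, $m_2$ increases by at most $C\log c$. Thus \eqref{mm} holds for the zeros of $q$, up to an added term $C\log c$.

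Finally, by the Hahn--Banach theorem, $\bar e_N$ is the supremum of $\|h\|$ over the functions $h=\int\mathbb K_c(\cdot,y)\,d\omega(y)$ that vanish at the centres, where $\omega$ is a signed measure on $I$ of total variation at most $1$. Such an $h$ satisfies $\|h\|\le\sqrt c$ and $h=pk$ with $k\in\mathcal K$. By Lemma 3(i),
$$\|k\|_*^2=\int_Eh\,qk=\int qk\,d\omega-\int_Ih\,qk\le C\sqrt c\,\|qk\|_\infty\le c^Ce^{m_2}\|k\|_* .$$
A second use of Lemma 3(i) gives $\|h\|^2=\int h\,d\omega\le\|pk\|_\infty\le c^Ce^{m_1+m_2}$. \qed

\begin{corollary}
There are absolute constants $\kappa,c_0>0$ such that, for $c\ge c_0$, any $N\ge2N_0$ distinct centres satisfy $\bar e_N\le e^{-\kappa c}$.
\end{corollary}

\noindent{\bf Proof:} We may take $N=\lceil4c/\pi\rceil$. Since $4/\pi>1.273$, it suffices by Theorem 1 to show that
\begin{equation}\label{127}
M_J(x)\le1.27\,G_J(x,y)\qquad\mbox{for } J=[-\sqrt2,\sqrt2],\ x\in J,\ y\in I .
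\end{equation}
By symmetry, let $x=\sqrt2\sin\varphi$ with $0\le\varphi\le\pi/2$. By \eqref{GM}, we have $G_J(x,y)\ge G(\varphi):=G_J(x,-1)$, and
$$M(\varphi):=M_J(x)=\sqrt{2(1+\cos\varphi)(2^{-1/2}+\cos\varphi)},\qquad G'(\varphi)=-\big(\sqrt2\,\Pi(\varphi)\big)^{-1/2},$$
where $\Pi(\varphi)=(2^{-1/2}+\cos\varphi)(1-\cos(\varphi+\frac\pi4))$.

The function $M$ is concave, with $M(\frac\pi4)=2.1973\ldots$ and $M'(\frac\pi4)=-1.0044\ldots$. Thus $M\le2.99-\varphi$. The function $\Pi$ is log-concave, and $\Pi(\frac\pi6)=1.165\ldots<\Pi(\frac\pi2)=1.207\ldots$. So $\Pi\le\Pi(\frac\pi6)$ to the left of $\frac\pi6$ and $\Pi\ge\Pi(\frac\pi6)$ to its right, and $G$ lies above its tangent at $\frac\pi6$. As $G(\frac\pi6)=1.956\ldots$ and $G'(\frac\pi6)=-0.778\ldots$, we get $G\ge2.36-0.78\varphi$. These two linear bounds imply \eqref{127}. \qed\\

We now prove the converse of Theorem 1. If every $U_J$ is substantially negative on some interval, then some $f\in\HH$ is almost orthogonal to $\HH_N$ in $L^2(I)$.

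\begin{theorem}
For every set of centres, there is $J\in\mathcal J$ with the following property. If $0<\gamma<1/2$ and $Q\subset J$ is an interval of length at least $\gamma$, at distance at least $\gamma$ from $\R\setminus J$, then
$$1-e_N\le c^{C}\exp\langle U_J\rangle_Q ,$$
where $C$ depends only on $\gamma$.
\end{theorem}

\noindent{\bf Proof:} Let $R$ be the reproducing kernel of $\HH$ for the inner product of $L^2(E)$. Fix $x_0\in[-\frac12,\frac12]$ which is not a centre. Let $\phi\ne0$ be the difference between $R(x_0,\cdot)$ and its $L^2(I)$-projection on the span of the $R(x_j,\cdot)$, $1\le j\le N$.

We claim that $\phi$ changes sign at least $N$ times in $(-1,1)$. Suppose it does so only $d<N$ times. Some nonzero combination $\phi_1$ of $R(x_1,\cdot),\dots,R(x_{d+1},\cdot)$ vanishes at these $d$ points. Assume that $\phi_1$ has $d+1$ zeros in $(-1,1)$, counted with multiplicity. Write $\phi_1=q_1k$, where $q_1$ is monic with these zeros, and let $p_1=\prod_{j=1}^{d+1}(z-x_j)$. The reproducing property gives $0=\int_E\phi_1\,p_1k=\int_Ep_1q_1k^2$, which is impossible. So $\phi_1$ changes sign exactly where $\phi$ does. This contradicts $\int_I\phi\phi_1=0$ and proves the claim.

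Hence $\phi=qk_0$, where $q$ is monic of degree $N$ with its zeros in $(-1,1)$, and $k_0\in\mathcal K$. We take the interval $J$ given by Lemma 3(ii) for this $q$. For $k\in\mathcal K$,
\begin{equation}\label{rep}
\langle k_0,k\rangle_*=\int_E\phi\,pk=p(x_0)k(x_0),\qquad\mbox{so that}\qquad\|k_0\|_*\ge c^{-C}e^{u_1(x_0)} .
\end{equation}

The function $k_0$ is nearly extremal at the other points of $I$ as well. Let $|y|<1$, $y\ne x_0$, and $\chi(z)=(z-x_0)/(z-y)$. For $k\in\mathcal K$, the function $\chi\cdot(k_0(y)k-k(y)k_0)$ belongs to $\mathcal K$ and vanishes at $x_0$. By \eqref{rep},
$$k_0(y)\int_E\chi\,pq\,kk_0=k(y)\int_E\chi\,pq\,k_0^2 .$$
On $E$, the function $\chi$ is positive and $\min\chi/\max\chi\ge(1-|y|)/6$. Thus
$$|k_0(y)|\,\|k\|_*\ge\tfrac16(1-|y|)\,|k(y)|\,\|k_0\|_* .$$
Choose $k$ by Lemma 3(ii) at a point where $u_2=m_2$. Then $\|qk\|_\infty\ge\kappa c^{-1}e^{m_2}\ge e^{-Cc}$, while $|qk|\le e^{Cc}$ on $|z|=10$ by Lemma 3(i). Lemma 1 applies to $qk$ and gives
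\begin{equation}\label{phi}
\|\phi\|_I\ge c^{-C}e^{m_2}\|k_0\|_*\ge c^{-C'}e^{m_2+u_1(x_0)} .
\end{equation}

Next, define $h\in\HH$ by $\int_Ehf=\int_I\phi f$ for all $f\in\HH$. Taking $f=R(x_j,\cdot)$ shows that $h$ vanishes at the centres and that $h(x_0)=\|\phi\|_I^2$. Write $h=pk_1$. Since $\|k_1\|_*^2=\int_I\phi\,qk_1$, Lemma 3(i) gives $\|k_1\|_*\le c^Ce^{m_2}\|\phi\|_I$. By Lemma 3(i) again, the superharmonic function
$$\Psi=V+m_2+\log\|\phi\|_I+C\log c-\log|k_1|$$
is nonnegative in $\Omega_J$ if $C$ is large enough. By \eqref{phi} and the value of $h(x_0)$, we have $\Psi(x_0)=O(\log c)$.

Every nonnegative superharmonic function on $\Omega_J$ satisfies $\langle\Psi\rangle_Q\le C(\gamma)\Psi(x_0)$. Indeed, by the Riesz decomposition and Harnack's inequality, it suffices to check this for $g_J(\cdot,z)$. If $z$ is within $\gamma/2$ of the convex hull of $Q\cup\{x_0\}$, the left side is bounded above and the right side is bounded below. For the other $z$, Harnack's inequality applies. Together with Lemma 2(i), this yields
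$$\langle\log|h|\rangle_Q\ge\log\|\phi\|_I+\langle u_1+m_2\rangle_Q-C\log c\ge\log\|\phi\|_I-\langle U_J\rangle_Q-C\log c .$$
By Jensen's inequality, $\|\phi\|_I/\|h\|\le c^C\exp\langle U_J\rangle_Q$.

To conclude, note that $\int_I(h+\phi)f=\int_\R hf$ for $f\in\HH$, and that the last integral vanishes for $f\in\HH_N$. So, for every $g\in\HH_N$,
$$\|h\|^2=\int_I(h+\phi)(h-g)\le(\|h\|+\|\phi\|_I)\,\|h-g\|_I .$$
Hence $e_N\ge\|h\|/(\|h\|+\|\phi\|_I)\ge1-\|\phi\|_I/\|h\|$. \qed

\section{Optimal truncation order and empirical risk of the TKRR estimator}

From now on, the centres are the first $N$ terms of an i.i.d. sequence $(X_i)$ with law $\rho$. Let $P$ be the uniform probability measure on $I$. We make the same hypothesis on $\rho$ as in \cite{BK}.\\

\noindent${\bf H_1:}$ The law $\rho$ has a bounded density with respect to $P$.\\

With the functions \eqref{GM}, define
\begin{equation}\label{alpha}
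\alpha(\rho)=\frac\pi2\ \min_{J=[a,b]\in\mathcal J}\ \sup_{a<x<b}\ \frac{M_J(x)}{\int G_J(x,y)\,d\rho(y)} .
\end{equation}
The minimum exists because the supremum is lower semicontinuous in $J$.

For a fixed $J$, put $w_x(y)=\frac2\pi G_J(x,y)/M_J(x)$. Condition \eqref{crit} then reads
$$\sum_{j=1}^Nw_x(X_j)\ge(1+\delta)N_0,\qquad a<x<b.$$
The function $w$ extends continuously to $J\times(-1,1)$, with values in $[0,\infty]$, and
\begin{equation}\label{L3}
\sup_{x\in J}\int w_x^3\,dP<\infty .
\end{equation}
Only an endpoint shared with $I$ needs an argument. If $b=1$ and $x\to1$, then $M_J(x)/\zeta(x)$ has a positive limit, which gives the continuous extension. It also gives $w_x(y)\le C(1+G_J(x,y))/\zeta(y)$. As $|dy|\le C\zeta^3|d\zeta|$ near $y=1$, the bound \eqref{L3} follows.

\begin{theorem}
Under ${\bf H_1}$, we have $1\le\alpha(\rho)<2$, and $\alpha(\rho)=1$ if and only if $\rho=P$. For each positive $t\ne\alpha(\rho)$, there is $\kappa>0$ such that, for large $c$ and with probability at least $1-e^{-\kappa c}$,
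$$\begin{array}{ll}
\bar e_N\le e^{-\kappa c}\ \mbox{ for all }N\ge tN_0,&\quad\mbox{if }t>\alpha(\rho),\\[2pt]
e_N\ge1-e^{-\kappa c}\ \mbox{ for all }N\le tN_0,&\quad\mbox{if }t<\alpha(\rho).
\end{array}$$
\end{theorem}

\noindent{\bf Proof:} Write $\alpha=\alpha(\rho)$. By \eqref{127}, $\alpha\le1.27\pi/2<2$. Lemma 2(ii), applied to $\mu=\alpha N_0\rho$ and a minimizing $J$, shows that $\alpha\ge1$, with equality only if $\rho=P$. Conversely, \eqref{Mint} with $J=I$ gives $\alpha(P)\le1$.

Let $t>\alpha$. By monotonicity we may take $t\le2$ and $N=\lceil tN_0\rceil$. For a minimizing $J$, we have $\int w_x\,d\rho\ge1/\alpha$ on $(a,b)$, and also at $a$ and $b$ by \eqref{L3}. For each $x\in J$, the bounded functions $\inf_{|x'-x|\le1/l}\min(w_{x'},l)$ increase to $w_x$ as $l\to\infty$. Choose $\delta>0$ with $(1+2\delta)/t<1/\alpha$. By compactness, there are finitely many bounded nonnegative functions, each with $\rho$-mean at least $(1+2\delta)/t$, such that every $w_x$ dominates one of them. Hoeffding's inequality gives \eqref{crit} with probability at least $1-e^{-\kappa c}$, and Theorem 1 applies.

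Let $t<\alpha$ and $N=\lfloor tN_0\rfloor$. For each $J\in\mathcal J$, there is a compact interval $Q\subset(a,b)$ such that
$$\frac{2t}\pi\int\langle G_J(\cdot,y)\rangle_Q\,d\rho(y)<\langle M_J\rangle_Q .$$
The integrand is bounded, and it is continuous in $J$ uniformly in $y\in I$. By Hoeffding's inequality, with probability at least $1-e^{-\kappa c}$, we have $\langle U_{J'}\rangle_Q\le-\kappa c$ for all $J'$ in a fixed neighbourhood of $J$. Finitely many such neighbourhoods cover $\mathcal J$, and Theorem 2 applies. \qed\\

We turn to the second term for the uniform law. Take $J=I$, $x=\tanh s$ and $y=\tanh s'$. Then \eqref{GM} and \eqref{Mint} give
$$w_x(y)=\frac{\sqrt2\,\cosh s}{\pi\cosh(s/2)}\,\log\coth\frac{|s-s'|}4,\qquad
w_{\pm1}(y)=\frac{2\sqrt2}\pi\Big(\frac{1\pm y}{1\mp y}\Big)^{1/4},\qquad\int w_x\,dP=1 .$$
The map $x\mapsto w_x\in L^2(P)$ is H\"older continuous on $I$. Indeed, for a small absolute $\kappa$ and $\eta=|x-x'|^\kappa$, the explicit formula gives $|w_x(y)-w_{x'}(y)|\le C\eta$ unless $y$ is within $2\eta$ of $x$ or of $\pm1$. On this exceptional set we use \eqref{L3} and H\"older's inequality.

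Let $\mathbb B$ be the $P$-Brownian bridge, that is, the centered Gaussian process on $L^2(P)$ with covariance ${\rm Cov}_P(f,g)$. By Dudley's entropy bound, $x\mapsto\mathbb B(w_x)$ has a continuous version. (See \cite{VW} for this bound and for the Borell and Dvoretzky--Kiefer--Wolfowitz inequalities used below.) Set
\begin{equation}\label{Xi}
\Xi=\max_{x\in I}\mathbb B(w_x),\qquad v=\max_{x\in I}\int w_x^2\,dP-1 .
\end{equation}
The choice $x=1$ shows that $v\ge4/\pi-1$.

\begin{theorem}
Let $\rho=P$ and $c\to\infty$.

(i) Let $\epsilon=\epsilon(c)\in(0,1/2]$ satisfy $\log(1/\epsilon)=o(c^{1/3})$, and let $\widehat N=\min\{N:e_N\le\epsilon\}$. Then
$$\frac{\widehat N-N_0}{\sqrt{N_0}}\longrightarrow\Xi\quad\mbox{in law.}$$

(ii) If $N=N_0+m$ with $\sqrt c\ll m\ll c$, then $\mathbb P(e_N\ge1/2)$ and $\mathbb E(e_N^2)$ are both of the form
$$\exp\Big(-(1+o(1))\frac{m^2}{2vN_0}\Big),$$
and $\mathbb E(\bar e_N^2)$ is at most $c$ times a quantity of this form.
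\end{theorem}

\noindent{\bf Proof:} Let $N=N_0+m$ with $m=o(c)$, and put $D=\max(|m|,\sqrt c)$. Call an event negligible if its probability is $o(e^{-KD^2/c})$ for every fixed $K$. By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} and an integration by parts, the sample and $\mathbb B$ can be coupled so that
\begin{equation}\label{kmt}
\Big|\sum_{j=1}^Nf(X_j)-N\!\int\! f\,dP+\sqrt N\,\mathbb B(f)\Big|\le\Delta\,{\rm TV}(f),\qquad
\mathbb P(\Delta>C\log N+s)\le Ce^{-\kappa s},
\end{equation}
for all continuous $f$ of finite total variation ${\rm TV}(f)$ and all $s\ge0$. Fix $\gamma>0$.

We begin with a sufficient condition. Let $\Lambda=(c/D)^{2/3}$. The function $\min(w_x,\Lambda)$ has total variation at most $2\Lambda$. By \eqref{L3} and \eqref{kmt}, for rational $x$ and then for all $x\in I$,
\begin{equation}\label{trunc}
\sum_{j=1}^Nw_x(X_j)\ge N-\sqrt N\,\Xi-CN\Lambda^{-2}-2\Lambda\Delta-\sqrt N\sup_{x'}\big|\mathbb B((w_{x'}-\Lambda)_+)\big| .
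\end{equation}
We have $N\Lambda^{-2}=o(D)$. The event $\{2\Lambda\Delta>\gamma D/8\}$ is negligible, because $D/\Lambda\gg D^2/c+\log c$. The functions $(w_x-\Lambda)_+$ have $L^2$ norms $O(\Lambda^{-1/2})$ and obey the same H\"older bound as the $w_x$. By Dudley's bound and Borell's inequality, the last term of \eqref{trunc} exceeds $\gamma D/8$ in size only on a negligible event. Theorem 1, with $\delta=\gamma D/(2N_0)$, shows that outside a negligible event
\begin{equation}\label{succ}
\sqrt N\,\Xi\le m-\gamma D\quad\Longrightarrow\quad\bar e_N\le\exp(-\kappa D^{4/3}c^{-1/3}).
\end{equation}

For a necessary condition, fix a compact interval $Q\subset(-1,1)$. Put
$$f_J(y)=\langle G_J(\cdot,y)\rangle_Q,\qquad \varpi(J)={\rm TV}(f_J-f_I)+\|f_J-f_I\|_\infty .$$
As $J\to I$, the difference $f_J-f_I$ tends to zero uniformly on $I$, and in $C^1$ on compact subsets of $(-1,1)$. Near $\pm1$, both functions are monotone, and $f_I(\pm1)=0$. Hence $\varpi(J)\to0$. For the same reasons $\varpi$ is bounded on $\mathcal J$. Since $\langle\Theta_J\rangle_Q$ is continuous in $J$ and positive for $J\ne I$, for each $\eta>0$ there is $C_\eta$ with $\varpi(J)\le\eta+C_\eta\langle\Theta_J\rangle_Q$ on $\mathcal J$.

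Let $d=\sup_y|(\mu-N_0P)([-1,y])|$. By \eqref{Mint} and an integration by parts,
$$\langle U_J\rangle_Q-\langle U_I\rangle_Q\le d\,\varpi(J)-c\,\langle\Theta_J\rangle_Q\le\eta d\qquad\mbox{whenever }C_\eta d\le c .$$
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\mathbb P(d>(1+K)D)\le Ce^{-2K^2D^2/N}$. Here $K$ and $\eta$ are arbitrary and $D=o(c)$. It follows that, for each fixed $\gamma'>0$, the event $\{\sup_J\langle U_J\rangle_Q>\langle U_I\rangle_Q+\gamma'D\}$ is negligible.

Let $w_Q=f_I/\int f_I\,dP$. By \eqref{Mint} and \eqref{kmt},
$$\frac{\langle U_I\rangle_Q}{\int f_I\,dP}=\sum_{j=1}^Nw_Q(X_j)-N_0\le m-\sqrt N\,\mathbb B(w_Q)+C\Delta .$$
Theorem 2 now shows that, outside a negligible event,
\begin{equation}\label{fail}
\sqrt N\,\mathbb B(w_Q)\ge m+\gamma D\quad\Longrightarrow\quad e_N\ge1-e^{-\kappa D}.
\end{equation}
The function $w_Q$ is a weighted average of the $w_x$, $x\in Q$. By continuity, as $Q$ runs over the intervals with rational endpoints, $\sup_Q\mathbb B(w_Q)=\Xi$ and $\sup_Q{\rm Var}\,\mathbb B(w_Q)=v$.

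For (i), take $N=\lfloor N_0+t\sqrt{N_0}\rfloor$ with $t\in\R$. We use \eqref{succ}, and \eqref{fail} for finitely many $Q$. Letting $\gamma\to0$ and enlarging the finite family, we get
$$\mathbb P(\Xi<t)\le\liminf\mathbb P(\widehat N\le N)\le\limsup\mathbb P(\widehat N\le N)\le\mathbb P(\Xi\le t).$$
For (ii), we have $D=m$. The lower bounds follow from \eqref{fail}, with $\gamma$ small and ${\rm Var}\,\mathbb B(w_Q)$ close to $v$. The upper bounds follow from \eqref{succ}, the bounds $e_N\le1$ and $\bar e_N^2\le c$, and Borell's inequality $\mathbb P(\Xi>\mathbb E\Xi+s)\le e^{-s^2/(2v)}$, because $m^{4/3}c^{-1/3}\gg m^2/c$. \qed\\

We can now treat the empirical risk of \cite{BK}. With $\|f\|_n^2=\frac1n\sum_{i\le n}f(X_i)^2$, let
$$\mathcal R(N)=\inf_{\lambda\ge0}\ \sup_{f^*\in\HH,\,\|f^*\|\le1}\mathbb E\,\|\widehat f_{N,\lambda}-f^*\|_n^2,\qquad
N^*=\min\Big\{N:\ \mathcal R(N)\le\frac{3\sigma^2N_0}n\Big\}.$$
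The benchmark $\sigma^2N_0/n$ is the variance of a fit with $N_0$ degrees of freedom. It is the order of the risk given in \cite{BK} for the full KRR estimator. The factor $3$ may be replaced by any larger constant.

\begin{theorem}
Assume that $d\rho/dP$ is bounded above and bounded away from zero. Let $\sigma>0$ be fixed, $c\to\infty$, $n\ge c^3$ and $\log n=o(c)$. Then $N^*=(\alpha(\rho)+o(1))N_0$. If $\rho=P$, then
$$(1-o(1))\sqrt{2vN_0\log(n/c^2)}\le N^*-N_0\le(1+o(1))\sqrt{2vN_0\log n}.$$
\end{theorem}

\noindent{\bf Proof:} We show that for $N\le2c$,
\begin{equation}\label{risk}
\frac\kappa c\,\mathbb P(e_N\ge1/2)\le\mathcal R(N)\le\frac{\sigma^2N}n+\mathbb E(\bar e_N^2).
\end{equation}
The top square block of $A_N$ is positive definite, so $\lambda=0$ is allowed. The fitted vector is then the orthogonal projection of $\pmb Y$ on the range of $A_N$. Its variance is $\sigma^2N/n$, and its squared bias is $\min_{g\in\HH_N}\|f^*-g\|_n^2\le\bar e_N^2$. This is the upper bound.

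For the lower bound we use Tur\'an's lemma \cite{Nazarov}: a linear combination $F$ of $l$ exponentials $e^{i\omega x}$, $\omega\in\R$, satisfies $\sup_{[-L,L]}|F|\le(CL)^l\|F\|_\infty$ for $L\ge1$. If $g\in\HH_N$, then $pg=e^{icx}q_1+e^{-icx}q_2$ with polynomials of degree less than $N$. This is a limit of such combinations with $l=2N$, so
$$|pg(x)|\le(C|x+i|)^{2N}\|g\|_\infty,\qquad x\in\R .$$
We apply the Phragm\'en--Lindel\"of principle to $pg/(z\pm i)^{2N}$ in the two half-planes. As $|p|\ge1$ on $|z|=10$, we obtain $\max_{|z|\le10}|g|\le e^{Cc}\|g\|_\infty$. Also, $|f|\le e^{11c}$ on this disc if $f\in\HH$ and $\|f\|\le1$. By Lemma 1 and its proof, $f-g$ is within $Cc^3e^{-c}(1+\|g\|_I)$ on $I$ of a polynomial of degree at most $Cc$.

Divide $I$ into equal cells of length about $\kappa_2c^{-2}$, with $\kappa_2$ small. Let $\mathcal A$ be the event that each cell contains at least half its expected number of the points $X_{N+1},\dots,X_n$. This event is independent of the centres. Since $n\ge c^3$, Chernoff's bound gives $\mathbb P(\mathcal A)\to1$. A polynomial $F$ of degree at most $Cc$ satisfies the $L^2$ Markov inequality $\|F'\|_I\le C'c^2\|F\|_I$. Comparing $F^2$ with its minimum on each cell, we get $\|F\|_n\ge\kappa\|F\|_I$ on $\mathcal A$. If $\|f-g\|_I\ge1/c$, then $1+\|g\|_I\le3c\|f-g\|_I$. Therefore, on $\mathcal A$ and for all such $f$ and $g$,
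\begin{equation}\label{disc}
\|f-g\|_n^2\ge\kappa\big(\|f-g\|_I^2-c^{-2}\big).
\end{equation}

The functions $\psi_l=\sqrt{\pi/c}\ \mathbb K_c(\cdot,l\pi/c)$, $l\in\mathbb Z$, form an orthonormal basis of $\HH$. Hence $e_N^2\le\sum_l\min_{g\in\HH_N}\|\psi_l-g\|_I^2$. Moreover, $\sum_{|l|>Kc}\|\psi_l\|_I^2\le1/8$ for a large absolute $K$. On $\mathcal A\cap\{e_N\ge1/2\}$, inequality \eqref{disc} thus gives
$$\sum_{|l|\le Kc}\ \min_{g\in\HH_N}\|\psi_l-g\|_n^2\ge\kappa .$$
The estimator belongs to $\HH_N$ for every $\lambda$. Taking expectations and choosing the worst $f^*=\psi_l$ proves \eqref{risk}.

The first assertion follows from \eqref{risk} and Theorem 3. Let $\rho=P$ and $0<\gamma<1$. If $N-N_0\sim(1+\gamma)\sqrt{2vN_0\log n}$, Theorem 4(ii) gives $\mathbb E(\bar e_N^2)=o(c/n)$, so $\mathcal R(N)\le(1+o(1))\sigma^2N_0/n$. If $N-N_0\le(1-\gamma)\sqrt{2vN_0\log(n/c^2)}$, Theorem 4(ii) and the monotonicity of $e_N$ give $\mathcal R(N)\ge\kappa\frac cn(n/c^2)^\gamma$, which is much larger than $c/n$. \qed

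\begin{remark}
The lower bounds hold for every estimator with values in $\HH_N$. They include Nystr\"om regression with the RKHS penalty, and any data-driven choice of $\lambda$. The upper bounds are proved for $\lambda=0$. They persist for $\lambda\le s_{\min}(A_N)^2/n$, where $s_{\min}$ is the least singular value, since the smoothing matrix then moves by at most $1/n$ in norm. These are statements in exact arithmetic. The matrix $A_N$ can be severely ill-conditioned, and we do not determine the largest admissible $\lambda$. The counting of sign changes also restricts our method to dimension one.
\end{remark}

\section{Examples}

\noindent{\bf Example 1:} Let $f^*$ belong to a ball of the H\"older class $C^s(I)$, $s>0$. Extend it to a compactly supported $C^s$ function. Convolve it with $c\varphi(c\,\cdot)$, where $\widehat\varphi$ is smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. This gives $f_c\in\HH$ with $\|f_c\|\le C$ and $\|f^*-f_c\|_\infty\le Cc^{-s}$. Take $c=n^{1/(2s+1)}$ and $N=\lceil4c/\pi\rceil$. By Corollary 1,
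$$\mathbb E_\varepsilon\|\widehat f_{N,0}-f^*\|_n^2\le\frac{\sigma^2N}n+C\big(c^{-s}+e^{-\kappa c}\big)^2\le C'n^{-2s/(2s+1)} .$$
This holds, with the same constant, for every design whose first $N$ points are distinct and interior to $I$. For instance, these $N$ points may all lie in a tiny interval, far from the rest of the data. Thus TKRR attains the classical minimax rate with $N\asymp n^{1/(2s+1)}$ columns, without a logarithmic factor and without ${\bf H_1}$.\\

\noindent{\bf Example 2:} Let $N$ be given by the refined rule \eqref{rule}, with $n$ polynomial in $c$, so that $N=N_0+O(\log^2c)$. Let $\rho\neq P$ satisfy ${\bf H_1}$, as does the truncated normal law used in the simulations of \cite{BK}. Then $\alpha(\rho)>1$, and $e_N\to1$ in probability by Theorem 3.

The rule is also too optimistic for $\rho=P$. Indeed, $\int_\R M_I(\tanh s)\,w_{\tanh s}(y)\,ds$ does not depend on $y$. So $\int_\R M_I(\tanh s)\,\mathbb B(w_{\tanh s})\,ds=0$. Since $\mathbb B(w_0)\ne0$ almost surely, we get $\Xi>0$ almost surely. By Theorem 4(i), $\mathbb P(e_N\le1/2)\to0$.\\

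\noindent{\bf Example 3:} Take the equispaced centres $x_j=-1+(2j-1)/N$, with $N=N_0+m\le2N_0$. For these points, $|\sum_jf(x_j)-N\int f\,dP|\le{\rm TV}(f)$. Truncating $w_x$ at $\Lambda=N^{1/3}$ as in \eqref{trunc}, we get $\sum_jw_x(x_j)\ge N-CN^{1/3}$. By Theorem 1,
$$\bar e_N\le\exp\big(-\kappa\,m^{4/3}c^{-1/3}\big)\qquad\mbox{for }m\ge C'c^{1/3}.$$
Hence the term of order $\sqrt c$ in Theorem 4 is caused by the random fluctuations of the sample.

\end{document}
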